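\documentclass[12pt]{amsart}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand\bE{\mathbb{E}}
\newcommand\bP{\mathbb{P}}
\newcommand\bR{\mathbb{R}}
\newcommand\cX{\mathcal{X}}
\newcommand\cG{\mathcal{G}}
\newcommand\cD{\mathcal{D}}
\newcommand\cR{\mathcal{R}}
\newcommand\ep{\epsilon}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Optimal sampling of the stochastic wave equation]
{Optimal Sampling for Speed and Damping in the Stochastic Wave Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 62L05; Secondary 60H15, 62C20, 62G05, 62M40}
\keywords{Stochastic hyperbolic equations, sequential design, minimax rates}

\begin{abstract}
A one-dimensional damped wave equation with additive space-time white noise is observed, without measurement error, at $N$ points chosen by the observer in $r$ rounds. Each round may use the values seen before. The minimax error over all such strategies is studied. For a constant speed it is of order $N^{-2r}$ when $r$ is fixed, and its logarithm is of order $-N\log N$ when the points are chosen one at a time. For a constant damping it is of order $N^{-1/2}$ for every $r$. A variable speed of H\"older smoothness $\beta>1$ is recovered on an interior interval, in a bounded number of rounds, with uniform error of order $N^{-\beta}$. This rate is optimal, and it is the rate one would get from $N$ exact values of the speed itself.
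\end{abstract}

\maketitle

\section{Introduction}

The subject of this paper is the equation
\begin{equation}\label{SWE}
\frac{\partial^2u}{\partial t^2}=a^2\frac{\partial^2u}{\partial x^2}-2b\frac{\partial u}{\partial t}+\dot W,\qquad 0<t\le T,\ 0<x<\pi,
\end{equation}
where $\dot W$ is space-time white noise, $u=0$ at $x=0$ and $x=\pi$, and $u=u_t=0$ at $t=0$. The solution is a continuous random field. We ask how accurately the speed $a$ and the damping $b$ can be found from $N$ values of one realization, if the observer decides where and when to measure.

Liu and Lototsky \cite{LL1} estimated constant $a$ and $b$ from the continuous trajectories of the first $N$ Fourier coefficients, with errors of order $N^{-3/2}$ and $N^{-1/2}$; see \cite{LL2} for other diagonalizable equations. Computing these coefficients requires the whole field. Local averages of the field were used by Ziebell \cite{Z} for a variable speed, and by Tiepner and Ziebell \cite{TZ} for speed and damping. Point values on regular grids were used by Assaad, Gamain and Tudor \cite{AGT} and by Tiepner, Trabs and Ziebell \cite{TTZ}. Their estimators are based on quadratic variations and converge like the inverse square root of the number of samples. In all these works the observation scheme is prescribed. Here it is optimized, and the difference between speed and damping turns out to be much larger than a power of $N$.

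A \emph{strategy} with $N$ readings and $r$ rounds consists of integers $N_1,\dots,N_r\ge0$ with sum $N$ and of measurable rules that select the $N_k$ points of round $k$ in $[0,T]\times[0,\pi]$ from the values of $u$ read in the earlier rounds. Thus $r=1$ is a fixed design and $r=N$ is fully sequential. Fix $\alpha\in(0,1/2)$. The \emph{minimax error} is the infimum of those $\ep$ for which some strategy and some estimator have error at most $\ep$ with probability at least $1-\alpha$, for all admissible coefficients. Fix also $0<a_-<a_+$ and $b_+>0$.

The main results are the following two theorems.

\begin{theorem}\label{th:const}
Let $a\in[a_-,a_+]$ and $b\in[-b_+,b_+]$ be unknown constants, and denote the minimax errors for $a$ and $b$ by $\ep_a(N,r)$ and $\ep_b(N,r)$. For all sufficiently large $N$:
\begin{enumerate}
\item[(a)] for every fixed $r$, $\quad c_rN^{-2r}\le\ep_a(N,r)\le C_rN^{-2r}$;
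\item[(b)] $e^{-CN\log N}\le\ep_a(N,N)\le e^{-cN\log N}$;
\item[(c)] for all $1\le r\le N$, $\quad cN^{-1/2}\le\ep_b(N,r)\le CN^{-1/2}$.
\end{enumerate}
\end{theorem}

For $\beta>1$ and $H>0$, let $\mathcal A_\beta$ be the set of functions $a:[0,\pi]\to[a_-,a_+]$ whose derivatives of orders $1,\dots,\lceil\beta\rceil-1$ are bounded by $H$, the last one being H\"older continuous with exponent $\beta+1-\lceil\beta\rceil$ and constant $H$. Fix a non-degenerate closed interval $\cX\subset(0,\pi)$.

\begin{theorem}\label{th:var}
Let $a=a(x)\in\mathcal A_\beta$, $\beta>1$, and let $b=b(x)$ be continuous with $|b|\le b_+$, both unknown. For all sufficiently large $N$ and all $7\beta+5\le r\le N$, the minimax error for $a$ in the norm $\sup_{\cX}|\cdot|$ lies between $cN^{-\beta}$ and $CN^{-\beta}$.
\end{theorem}

The order $N^{-\beta}$ is that of interpolating $a$ from $N$ exact values, so the randomness of the field costs only a constant factor. By Theorem \ref{th:const}(a), this order is out of reach with fewer than $\beta/2$ rounds. The lower bounds allow the points to be chosen in any order, while the strategies attaining the upper bounds never go back in time. The constant in the exponent in (b) is not determined here.

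The upper bounds use the fact that the small-scale roughness of $u$ travels along characteristics, as in the Brownian sheet description of Walsh \cite{W}. A fixed number of nearby readings forms a fingerprint of a characteristic, which can be recognized elsewhere. Matching rough signals to find a delay is the principle of lead-lag estimation \cite{HRY} and of shift finding \cite{BKKS}. We also use the baby-step giant-step device of Shanks \cite{Sh}, and a multiscale schedule like the one in quantum phase estimation \cite{Hig}. Exponential gains from sequential design are classical for locating a threshold \cite{BZ}. The extra factor $\log N$ in (b) comes from comparing each new fingerprint with a long list of stored ones. The lower bound for the speed rests on the observation that $N$ points single out only $O(N^2)$ critical speeds, away from which their covariance matrix changes slowly.

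Section 2 studies the fingerprints. The upper bounds are proved in Section 3 and the lower bounds in Section 4. Three auxiliary facts are proved in the Appendix.

Below, $c$ and $C$ are positive constants that may change from line to line and depend only on $T,a_\pm,b_+,\alpha,\beta,H,\cX$; $c_r$ and $C_r$ may also depend on $r$. We write $L_2=L_2((0,T)\times(0,\pi))$, and $\|\cdot\|_{HS}$ is the Hilbert--Schmidt norm. Points of space-time are $p=(t,x)$, $q=(t',x')$ and $z=(s,y)$.

\section{Stochastic Wave Equation}

In this section $a\in C^1[0,\pi]$, $a_-\le a\le a_+$, $|a'|\le H$, and $b$ is continuous with $|b|\le b_+$. For $f\in L_2$, let $\cG f$ solve \eqref{SWE} with $f$ in place of $\dot W$. The energy inequality bounds $\cG f$ in $L_\infty((0,T);H_0^1)$ and $\partial_t\cG f$ in $L_\infty((0,T);L_2(0,\pi))$, and therefore bounds the $C^{1/2}$ norm of $\cG f$. Hence $\cG f(p)=\int G(p,z)f(z)\,dz$, with $\|G(p,\cdot)-G(q,\cdot)\|_{L_2}\le C|p-q|^{1/2}$. The solution of \eqref{SWE} is the continuous version of the Gaussian field
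$$
u(p)=\int G(p,z)\,W(dz).
$$

Introduce the travel time, the characteristic coordinates and the backward cone:
\begin{gather*}
\tau(x)=\int_0^x\frac{dy}{a(y)},\qquad \xi(p)=t-\tau(x),\qquad\zeta(p)=t+\tau(x),\\
\Lambda(p)=\{z:\ s>0,\ \xi(z)\le\xi(p),\ \zeta(z)\le\zeta(p)\}.
\end{gather*}
Fix a closed interval $\cX'\subset(0,\pi)$ containing $\cX$ in its interior.

\begin{lemma}\label{lem:R}
There is a constant $t_0\in(0,T/4]$ such that, for all $p,q$ in $\cD=[t_0,4t_0]\times\cX'$, we have $G(p,z)=R(p,z)1_{\Lambda(p)}(z)$ with $c\le R\le C$ and
$$
|R(p,z)-R(q,z)|\le C|p-q|,\qquad z\in\Lambda(p)\cap\Lambda(q).
$$
If $a$ and $b$ are constant, then $R(p,z)=e^{-b(t-s)}/(2a)$ on the lateral boundary of $\Lambda(p)$.
\end{lemma}

\begin{proof}
For small $t_0$ the cones do not reach $x=0,\pi$, so the boundary conditions play no role. In characteristic coordinates,
$$
\partial_t^2-a^2\partial_x^2+2b\partial_t=4\partial_\xi\partial_\zeta+(2b-a')\partial_\xi+(2b+a')\partial_\zeta .
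$$
By Riemann's method \cite[Chapter V]{CH}, $R(\cdot,z)$ is the solution of the homogeneous equation in the quadrant $\xi\ge\xi(z)$, $\zeta\ge\zeta(z)$ with $R(z,z)=1/(2a(y))$ and
$$
4R_\zeta+(2b-a')R=0\ \text{ on }\xi=\xi(z),\qquad 4R_\xi+(2b+a')R=0\ \text{ on }\zeta=\zeta(z).
$$
These conditions give the last claim. Integrating the equation in $\zeta$ and in $\xi$ gives a Volterra system for $(R_\xi,R_\zeta)$ with bounded coefficients, so $|R_\xi|+|R_\zeta|\le C$. This proves the Lipschitz bound and, after decreasing $t_0$, the lower bound on $R$.
\end{proof}

Put $K=60$ and $C_0=1+a_+/a_-$. For $\lambda\ge1$, fix a set $V_\lambda\subset[a_-,a_+]$ of at most $C\lambda$ numbers such that every point of $[a_-,a_+]$ is within $1/(2\lambda)$ of $V_\lambda$. Its elements are called \emph{directions}.

\begin{definition}
Let $0<\delta\le\lambda^{-2}$, $\ell=\lambda\delta$ and $v\in V_\lambda$. Write $p^+=p+(\ell,-v\ell)$ and $p_k=p+(kC_0\ell,0)$. The \emph{fingerprint} of $p$ at resolution $(\lambda,\delta)$ is the vector
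$$
F_v(p)=\ell^{-1/2}\big(u(p_k^+)-u(p_k)\big)_{k=1,\dots,K}.
$$
A \emph{trial} is a triple $(p,q,v)$ in which $p$ is within $1/\lambda$ of $[2t_0,3t_0]\times\cX$ and $|p-q|\le1/\lambda$. It is a \emph{match} if all components of $F_v(q)-F_v(p)$ are at most $\lambda^{-1/4}$ in absolute value. Its \emph{offset} is
$$
\xi(q)-\xi(p)=t'-t-\big(\tau(x')-\tau(x)\big).
$$
The trial is \emph{faulty} in either of the following cases:
\begin{enumerate}
\item[(i)] $|\xi(q)-\xi(p)|\le\delta$ and $|v-a(x)|\le1/\lambda$, but it is not a match;
\item[(ii)] $|\xi(q)-\xi(p)|\ge C_0\lambda\delta$, but it is a match.
\end{enumerate}
\end{definition}

A fingerprint costs $2K$ readings. From now on $\lambda$ exceeds a large constant, so that all points involved in a trial lie in $\cD$.

\begin{theorem}\label{th:trial}
Every non-random trial is faulty with probability at most $C\lambda^{-15}$.
\end{theorem}

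\begin{proof}
Let $X_k=u(q_k^+)-u(q_k)-u(p_k^+)+u(p_k)$. For every point $p$,
\begin{equation}\label{width}
\xi(p^+)-\xi(p)=\ell+\int_{x-v\ell}^x\frac{dy}{a(y)}\in[\ell,C_0\ell].
\end{equation}

\emph{Case} (i). We show that $\bE X_k^2\le C\ell/\lambda$. A common time shift changes none of the hypotheses that we use, so we drop the index $k$. Since $|v-a(x)|\le1/\lambda$ and $\ell\le1/\lambda$, we have $|\zeta(p^+)-\zeta(p)|\le C\ell/\lambda$. Put $f_p(z)=G(p^+,z)1\{\xi(z)>\xi(p)\}$. By Lemma \ref{lem:R}, the function $G(p^+,\cdot)-G(p,\cdot)-f_p$ is $O(\ell)$ on $\Lambda(p)\cap\Lambda(p^+)$. Elsewhere it is bounded, and vanishes unless $\zeta(z)$ lies between $\zeta(p)$ and $\zeta(p^+)$. Its squared $L_2$ norm is therefore at most $C\ell/\lambda$. The same holds for $q$, because $|v-a(x')|\le C/\lambda$.

It remains to compare $f_p$ and $f_q$. Their supports are strips of width $O(\ell)$. On the intersection, $|f_p-f_q|\le C/\lambda$. The area of the symmetric difference is at most
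$$
C\big(|\xi(p)-\xi(q)|+|\xi(p^+)-\xi(q^+)|+\ell\,|\zeta(p^+)-\zeta(q^+)|\big)\le C\ell/\lambda,
$$
where the middle term is estimated using \eqref{width} and $|a'|\le H$. Thus $\bE X_k^2\le C\ell/\lambda$, and a match fails with probability at most $2Ke^{-c\sqrt\lambda}$.

\emph{Case} (ii). Assume that $\xi(q)-\xi(p)\ge C_0\ell$; the other sign is symmetric. Let $U_k=\{z\in\Lambda(q_k^+):\xi(z)>\xi(q_k)\}$. By \eqref{width}, the area of $U_k$ is at least $c\ell$, and every point entering $X_1,\dots,X_k$, other than $q_k^+$, has $\xi\le\xi(q_k)$. So $X_1,\dots,X_{k-1}$ depend only on the noise outside $U_k$. Given that noise, $X_k$ is Gaussian with variance $\int_{U_k}G(q_k^+,z)^2dz\ge c\ell$. Hence
$$
\bP\big(|X_k|\le\ell^{1/2}\lambda^{-1/4}\,\big|\,X_1,\dots,X_{k-1}\big)\le C\lambda^{-1/4},
$$
and a match has probability at most $(C\lambda^{-1/4})^{60}$.
\end{proof}

\begin{remark}
Errors of size up to $\ell^{1/2}\lambda^{-1/4}/8$ in the readings only change the threshold in this proof by a factor between $1/2$ and $3/2$. The speed estimators in Theorems \ref{th:const}(a) and \ref{th:var} therefore need only $O(\log N)$ digits of each reading. The strategy for Theorem \ref{th:const}(b) uses far smaller spacings and needs $O(N\log N)$ digits.
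\end{remark}

\section{Estimating the Coefficients}

In this section we prove the upper bounds. A strategy may use fewer readings or rounds than it is allowed. For constant $a$ we estimate $\kappa=1/a$, and every estimate is projected onto $[1/a_+,1/a_-]$. The left endpoint of $\cX$ is denoted by $x_0$. Whenever we look for a match, we take the first one found in some fixed order; if there is none, the previous guess is kept.

The trials that a strategy performs are random. In each proof we exclude faults in a non-random family that contains all trials the strategy can use while it is on track, so that no conditioning on the past is needed.

\begin{theorem}\label{th:rounds}
For constant coefficients, $\ep_a(N,r)\le C_rN^{-2r}$.
\end{theorem}

\begin{proof}
Fix a large number $\lambda_0$, a time $t_*\in[2t_0,3t_0]$, and numbers $0<\ep<w\le1/a_-$. We describe one round that turns a guess $\bar\kappa$ with $|\bar\kappa-\kappa|\le w$ into an estimate with error at most $\ep$. Put
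$$
\lambda_j=2^j\lambda_0,\qquad\ep_j=16^j\ep,\qquad D_j=\lambda_j^{-2},\qquad\delta_j=\frac{\ep_jD_j}{C_0\lambda_j},
$$
and let $j_*$ be the first index with $\ep_{j_*}\ge w$.

For $0\le j<j_*$, call an integer $i$ a \emph{candidate} if $|i\delta_j/D_j-\bar\kappa|\le2w$. The candidates are consecutive, and there are at most $n_j^2$ of them, where $n_j=\lceil(5C_0\lambda_jw/\ep_j)^{1/2}\rceil$. Write $i=i_1n_j+i_2$ with $0\le i_2<n_j$, and attach to $i$ the trials at resolution $(\lambda_j,\delta_j)$ with
$$
p=(t_*-i_2\delta_j,\,x_0),\qquad q=(t_*+i_1n_j\delta_j,\,x_0+D_j),\qquad v\in V_{\lambda_j}.
$$
Their offset is $i\delta_j-\kappa D_j$. All these points are within $CD_j$ of $(t_*,x_0)$, and only $2n_j+1$ distinct points $p,q$ are needed. Taking all these fingerprints, for all $j$, costs at most
$$
C\sum_{j<j_*}\lambda_j^{3/2}(w/\ep_j)^{1/2}\le C\lambda_0^{3/2}(w/\ep)^{1/2}
$$
readings. Set $\hat\kappa_{j_*}=\bar\kappa$. For $j=j_*-1,\dots,0$, look for a match among the trials of the candidates with $|i\delta_j/D_j-\hat\kappa_{j+1}|\le2\ep_{j+1}$, and set $\hat\kappa_j=i\delta_j/D_j$.

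Consider, for each $j$, the trials attached to all integers $i$ such that $|i\delta_j/D_j-\kappa|\le48\ep_j$. This family does not depend on $\bar\kappa$ and has at most $C\lambda_j^2$ members. By Theorem \ref{th:trial}, with probability at least $1-C/\lambda_0$ there are no faults in any of these families. Suppose this is so, and that $|\hat\kappa_{j+1}-\kappa|\le\ep_{j+1}$. Then all trials examined at level $j$ belong to the family. One of them has offset at most $\delta_j$ in absolute value and $|v-a|\le1/\lambda_j$, so a match exists. Every match satisfies $|i\delta_j-\kappa D_j|<C_0\lambda_j\delta_j=\ep_jD_j$. By induction, $|\hat\kappa_0-\kappa|\le\ep$.

Now perform $r$ such rounds, with $t_*=2t_0+3k/\lambda_0$ in round $k$, starting from $w=1/a_-$. Take $\lambda_0$ to be a large multiple of $r$, so that the total failure probability is at most $\alpha$. With $\lfloor N/r\rfloor$ readings, each round multiplies the error bound by $C\lambda_0^3r^2N^{-2}$.
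\end{proof}

For the next two theorems put
$$
\lambda=N^{1/7},\qquad m=\lceil\lambda^3/a_-\rceil+1 .
$$
A \emph{ruler} at $(t,x)\in[2t_0,3t_0]\times\cX$ with mesh $\delta\le\lambda^{-5}$ consists of the fingerprints $F_v(t+i\delta,x)$ at resolution $(\lambda,\delta)$, for all $|i|\le m$ and $v\in V_\lambda$. It costs at most $C\lambda^4$ readings.

Let $x'\in[x,x+\lambda^{-2}]$, and let $\sigma$ be a guess for $\tau(x')-\tau(x)$, projected onto $[0,\lambda^{-2}/a_-]$. To \emph{probe} $x'$ with a set of directions $V'\subset V_\lambda$, take the fingerprints $F_v(t+\lfloor\sigma/\delta\rfloor\delta,x')$, $v\in V'$, and look for a match with the ruler. If the match occurs at index $i$, return $(\lfloor\sigma/\delta\rfloor-i)\delta$.

\begin{lemma}\label{lem:probe}
Fix $t,x,x',\delta$. Outside an event of probability at most $C\lambda^{-8}$, the following holds for all $\sigma$ and $V'$. If
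$$
|\sigma-(\tau(x')-\tau(x))|\le(m-1)\delta\qquad\text{and}\qquad\min_{v\in V'}|v-a(x)|\le1/\lambda,
$$
then the probe returns $\tau(x')-\tau(x)$ with error at most $C_0\lambda\delta$.
\end{lemma}

\begin{proof}
Under the first condition $\lfloor\sigma/\delta\rfloor$ takes $O(\lambda^3)$ values, so at most $C\lambda^7$ trials can occur. Exclude the event that one of them is faulty. The offset of a trial equals the error of the value it would return. Some $|i|\le m$ gives an offset of absolute value at most $\delta$, so a match exists, and every match has offset of absolute value less than $C_0\lambda\delta$.
\end{proof}

Both strategies below make at most $N=\lambda^7$ probes, with non-random $t,x,x',\delta$. So, with probability at least $1-C/\lambda$, the conclusion of the lemma holds for all of them. We work on this event.

\begin{theorem}\label{th:seq}
For constant coefficients and large $N$, $\ep_a(N,N)\le e^{-cN\log N}$.
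\end{theorem}

\begin{proof}
Put $j_*=\lfloor N/(4K)\rfloor$, $\delta=\lambda^{-j_*-4}$ and $D_j=\lambda^{j+2}\delta$, so that $D_{j_*}=\lambda^{-2}$. We use one ruler, at $(2t_0,x_0)$ with mesh $\delta$. In round $j=1,\dots,j_*$ we probe $x_0+D_j$ and divide the returned value by $D_j$ to get $\hat\kappa_j$. We claim that
\begin{equation}\label{zoom}
|\hat\kappa_j-\kappa|\le C_0\lambda\delta/D_j=C_0\lambda^{-j-1}.
\end{equation}

In round $1$, take the ruler and probe with $\sigma=0$ and $V'=V_\lambda$. Since $\kappa D_1\le(m-1)\delta$, Lemma \ref{lem:probe} gives \eqref{zoom} for $j=1$. The direction $v$ closest to $1/\hat\kappa_1$ then satisfies $|v-a|\le1/(2\lambda)+C\lambda^{-2}\le1/\lambda$. In round $j+1$, use this single direction and $\sigma=\hat\kappa_jD_{j+1}$. The error of this guess is at most $C_0\lambda^2\delta\le(m-1)\delta$, and \eqref{zoom} follows by induction.

The number of readings is at most $C\lambda^4+2Kj_*\le N$, and the final error is at most $C_0N^{-(j_*+1)/7}$. The first round ends before time $2t_0+CD_1$, and round $j\ge2$ takes place between $2t_0+cD_j$ and $2t_0+CD_j$. So the rounds are in chronological order.
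\end{proof}

\begin{theorem}\label{th:varup}
In the setting of Theorem \ref{th:var}, an error of at most $CN^{-\beta}$ is attained with probability at least $1-CN^{-1/7}$ in $\lceil7\beta\rceil+4$ rounds.
\end{theorem}

\begin{proof}
Divide $\cX$ into equal blocks with length between $\lambda^{-2}/2$ and $\lambda^{-2}$. Put $j_*=\lceil7\beta\rceil+3$. In every block take an equally spaced grid of sites that includes the endpoints. Choose the spacing $h\le C/N$ so that there are at most $N/(4Kj_*)$ sites in all. In round $j=0,\dots,j_*$, take a ruler with mesh $\delta_j=\lambda^{-5-j}$ at time $2t_0+j/\lambda$ at the left endpoint $x$ of every block. The rulers cost $O(\lambda^6)=o(N)$ readings.

In round $0$, probe the right endpoint of each block with $\sigma=0$ and $V'=V_\lambda$. This gives the travel time across the block with error at most $C_0\lambda^{-4}$. Dividing by the length of the block, we get a number $\hat\kappa$ that is within $C\lambda^{-2}$ of $1/a$ throughout the block. As before, it provides a direction $v$ with $|v-a(x)|\le1/\lambda$.

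In rounds $1,\dots,j_*$, probe every site $x'$ of the block with this direction. In round $1$ use $\sigma=\hat\kappa(x'-x)$, and afterwards use the value returned in the previous round. By induction, the guess in round $j$ has error at most $C\lambda^2\delta_j\le(m-1)\delta_j$, so Lemma \ref{lem:probe} applies. These probes cost at most $N/2$ readings. At the end, $\tau(x')-\tau(x)$ is known at every site with error at most $C_0\lambda\delta_{j_*}\le C_0N^{-\beta-1}$.

Given a point $y$ of the block, interpolate these values at $\lceil\beta\rceil+1$ consecutive sites around $y$ by a polynomial of degree $\lceil\beta\rceil$, and differentiate it at $y$. This linear functional has norm at most $C/h$ and is exact for polynomials of that degree. Near $y$, the function $\tau$ differs from its Taylor polynomial of degree $\lceil\beta\rceil$ by $O(h^{\beta+1})$. We thus obtain $\tau'(y)=1/a(y)$ with error at most $C(h^\beta+N^{-\beta-1}/h)\le CN^{-\beta}$.
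\end{proof}

The damping is estimated by quadratic variations, as in \cite{AGT,TTZ}.

\begin{theorem}\label{th:damp}
For constant coefficients, $\ep_b(N,1)\le CN^{-1/2}$.
\end{theorem}

\begin{proof}
Let $x_0<\dots<x_n$ be the uniform partition of $\cX$ with $n=\lfloor N/2\rfloor-1$, and let $h$ be its step. For $t\in\{t_0,2t_0\}$ put $\Delta_i=u(t,x_i)-u(t,x_{i-1})$ and $S(t)=\sum_i\Delta_i^2$. By Lemma \ref{lem:R}, the kernel of $\Delta_i$ equals
$$
f_i=\frac{e^{-b(t-s)}}{2a}\big(1_{\Lambda(t,x_i)}-1_{\Lambda(t,x_{i-1})}\big)
$$
up to a uniform error $O(h)$. The support of $f_i$ lies in two strips of width $h$, one in each characteristic direction. For different $i$, parallel strips do not overlap and crossing strips overlap in area $O(h^2)$. Hence
$$
\bE\Delta_i\Delta_j=h\,\varphi(t)1\{i=j\}+O(h^2),\qquad\varphi(t)=\frac1{2a^2}\int_0^te^{-2bs}ds .
$$
Therefore $\bE S(t)=|\cX|\varphi(t)+O(1/N)$ and $\operatorname{Var}S(t)=2\sum_{i,j}(\bE\Delta_i\Delta_j)^2\le C/N$. Since $\varphi(2t_0)/\varphi(t_0)=1+e^{-2bt_0}$, we project $S(2t_0)/S(t_0)$ onto the range of this function of $b\in[-b_+,b_+]$ and solve for $b$. Chebyshev's inequality completes the proof.
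\end{proof}

\section{Bounding the Accuracy from Below}

Repeated points, and points where $u$ vanishes identically, carry no information. We may therefore assume that a strategy selects distinct points of $(0,T]\times(0,\pi)$.

Until Theorem \ref{th:low2}, $b=0$ and $a\in[a_-,a_+]$ is constant. By the method of images,
\begin{equation}\label{images}
G(p,z)=\frac1{2a}\sum_{l\in\mathbb Z}\sum_\pm\pm1\{|y-2\pi l\mp x|<a(t-s)\}.
\end{equation}
Let $\Sigma_a$ be the covariance matrix of $u$ at distinct points $p_i=(t_i,x_i)$, $1\le i\le n$, and write $|w|_a^2=w^\top\Sigma_aw$. This matrix is non-singular: if $p_i$ is a latest point with $w_i\ne0$, then $\sum_jw_jG(p_j,\cdot)$ does not vanish just below $p_i$. (In this section $t_0=x_0=0$ denote the coordinates of an auxiliary point $p_0$.)

The right side of \eqref{images} is odd and $2\pi$-periodic in $y$. Integrating over a period in the variables $\mu=y-as$, $\nu=y+as$, we get
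\begin{equation}\label{form}
v^\top\Sigma_aw=\frac1{16a^3}\iint_{\cR}\Phi_v\Phi_w\,d\mu\,d\nu,\qquad\cR=\{0<\mu<2\pi,\ \nu>\mu\},
\end{equation}
where
$$
\Phi_w(\mu,\nu)=\sum_{i,l,\pm}\pm w_i\,1\{\mu>2\pi l\pm x_i-at_i\}\,1\{\nu<2\pi l\pm x_i+at_i\}.
$$
On $\cR$, the function $\Phi_w$ vanishes for $\nu>2\pi+2a_+T$.

Call the affine functions $a\mapsto2\pi l\pm x_i\pm at_i$, with all choices of signs, the \emph{nodes} of $i$, for $0\le i\le n$. The intervals between consecutive nodes are the \emph{gaps}. The function $\Phi_w$ is constant on every product of two gaps. Only gaps in a fixed bounded interval matter, and each $i$ has $O(1)$ nodes there.

Let $S_{ij}$ be the set of speeds in $[a_--1,a_++1]$ at which a node of $i$ meets a node of $j$ without being identical to it. Then $|S_{ij}|\le C$. Put
$$
\gamma_{ij}(a)=\max\{1,\ |a-s|^{-1}:s\in S_{ij}\},\qquad\Gamma(a)=\Big(\sum_{i,j=0}^n\gamma_{ij}(a)^2\Big)^{1/2}.
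$$
The difference of two nodes is affine in $a$. So, if $\Gamma(a)<\infty$, nodes $\omega$ of $i$ and $\omega'$ of $j$ satisfy
\begin{equation}\label{node}
|\partial_a(\omega-\omega')|\le\gamma_{ij}(a)\,|\omega(a)-\omega'(a)|.
\end{equation}

\begin{lemma}\label{lem:geom}
Let $|\tilde a-a|\le\ep$ and $\ep\Gamma(a)\le1/2$. Write $\Sigma_a=LL^\top$ and $M=L^{-1}(\Sigma_{\tilde a}-\Sigma_a)L^{-\top}$.
\begin{enumerate}
\item[(i)] $\|M\|_{HS}\le C\ep\Gamma(a)$.
\item[(ii)] Call $p_1,\dots,p_{n'}$ old, where $n'\le n$, and let $\Gamma'$ be the function $\Gamma$ for the old points. Let $w_i=0$ for $i>n'$, and let $\bar a\in[a_-,a_+]$. There are numbers $e_0,\dots,e_{n'}\ge0$, depending only on $w$, $\bar a$ and the old points, with $\sum_ie_i\le C|w|_{\bar a}^2$ and the following property. If $|a-\bar a|\Gamma'(a)\le1/2$, then $|w|_a\le C|w|_{\bar a}$ and
$$
|ML^\top w|^2\le C\ep^2\,\Gamma(a)\Big(\sum_{i=0}^{n'}\sum_{j=0}^ne_i^2\gamma_{ij}(a)^2\Big)^{1/2}.
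$$
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{node}, the nodes have the same order at $a$ and at $\tilde a$. Let $\psi$ be the increasing piecewise linear map taking each node at $a$ to the same node at $\tilde a$. It fixes $0$ and $2\pi$, so $\psi\times\psi$ preserves $\cR$. On a gap $J$, let $g=g_J=|\partial_a\log|J||$. Then $|\psi'-1|\le\ep g\le1/2$, and $g_J\le\gamma_{ij}$ if the endpoints of $J$ are nodes of $i$ and $j$. Changing variables in \eqref{form} for $\tilde a$ gives
\begin{equation}\label{diff}
\begin{gathered}
v^\top(\Sigma_{\tilde a}-\Sigma_a)w=\frac1{16a^3}\iint_\cR\vartheta\,\Phi_v\Phi_w,\\
\vartheta=(a/\tilde a)^3\psi'(\mu)\psi'(\nu)-1,\qquad|\vartheta|\le C\ep\big(1+g(\mu)+g(\nu)\big),
\end{gathered}
\end{equation}
with $\Phi_v,\Phi_w$ taken at $a$. In particular,
\begin{equation}\label{op}
|v^\top(\Sigma_{\tilde a}-\Sigma_a)v|\le C\ep\max_{i,j}\gamma_{ij}\;|v|_a^2 .
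\end{equation}

(i) Arrange the numbers $\gamma_{ij}$ in decreasing order, $\gamma^{(1)}\ge\gamma^{(2)}\ge\cdots$. Delete the points $p_i$, $i\ge1$, that occur in the first $l-1$ pairs, and apply \eqref{op} to the remaining points. We find that the quadratic form of $M$ is bounded by $C\ep\gamma^{(l)}$ on the unit sphere of a subspace of codimension at most $2(l-1)$. By the min-max principle, at most $4(l-1)$ eigenvalues of $M$ exceed $C\ep\gamma^{(l)}$ in absolute value. Hence $\|M\|_{HS}^2\le C\ep^2\sum_l(\gamma^{(l)})^2$.

(ii) The function $\Phi_w$ is constant on products of \emph{old gaps}, that is, gaps between the nodes of $0,\dots,n'$. For an old gap $I$, let $E_I(a)$ be the sum of $\Phi_w^2\,|I'|\,|I''|$ over those products $I'\times I''$ of old gaps that meet $\cR$ and have $I$ as a factor. At least half of each such rectangle lies in $\cR$, so $\sum_IE_I(a)\le C|w|_a^2$. Let $i(I)$ be the smallest index of which the left endpoint of $I$ is a node, and put
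$$
e_i=\sum_{I:\,i(I)=i}E_I(\bar a).
$$
(If $\Gamma'(\bar a)=\infty$, put $e_i=0$; the hypothesis on $a$ is then never satisfied.) When $|a-\bar a|\Gamma'(a)\le1/2$, the old nodes have the same order at $a$ and at $\bar a$, and the old gaps have comparable lengths. Thus $E_I(a)\le CE_I(\bar a)$ and $|w|_a\le C|w|_{\bar a}$.

Since $|ML^\top w|=\sup\{v^\top(\Sigma_{\tilde a}-\Sigma_a)w:|v|_a=1\}$, formula \eqref{diff} and the Cauchy--Schwarz inequality give
\begin{equation}\label{energy}
|ML^\top w|^2\le C\ep^2\sum_IE_I(a)\Big(1+\frac1{|I|}\sum_{J\subset I}|J|\,g_J^2\Big).
\end{equation}
Let the endpoints of a gap $J\subset I$ be nodes of $j$ and $j'$. Compare each of them with the left endpoint of $I$ using \eqref{node}:
$$
|J|\,g_J=|\partial_a|J||\le|I|\,\big(\gamma_{i(I)j}+\gamma_{i(I)j'}\big).
$$
Put $A_I^2=\sum_{J\subset I}g_J^2$ and $\Gamma_i^2=\sum_{j=0}^n\gamma_{ij}^2$. Every index occurs $O(1)$ times, so
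$$
\frac1{|I|}\sum_{J\subset I}|J|\,g_J^2\le CA_I\Gamma_{i(I)},\qquad\sum_IA_I^2\le C\Gamma^2 .
$$
A second application of the Cauchy--Schwarz inequality yields
$$
\sum_IE_I(a)A_I\Gamma_{i(I)}\le C\,\Gamma\Big(\sum_ie_i^2\Gamma_i^2\Big)^{1/2}.
$$
The remaining term in \eqref{energy}, $\sum_IE_I(a)\le C\sum_ie_i$, obeys the same bound because $\Gamma\ge n+1$ and $\Gamma_i\ge1$.
\end{proof}

Part (i) is enough for a fixed design. Part (ii) is needed because an adaptive strategy could try to align its new points with the values it has already seen.

\begin{theorem}\label{th:low}
For all $1\le r\le N$, $\ \ep_a(N,r)\ge(CrN)^{-2r}$.
\end{theorem}

\begin{proof}
Fix a strategy. Let $\eta\in(0,1)$, $Q=\lceil C_1N^2/\eta^2\rceil$ with a large constant $C_1$, and $\ep_k=\ep_0Q^{-k}$ with $\ep_0=\min(1/2,a_+-a_-)$. Draw $a$ uniformly from $[a_-,a_-+\ep_0]$. Partition this interval into cells of length $\ep_k$, and let $a_k$ be the midpoint of the cell containing $a$. Let $\bP$ be the joint law of $a$ and of the readings generated with speed $a$. Let $\bP_k$ be the joint law when the readings are generated with speed $a_k$ instead.

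Denote by $Y^k$ the readings of the first $k$ rounds, by $f^k_a$ their density for speed $a$, and by $\Sigma^k_a$ and $\Gamma^k$ the objects defined above for the points of these rounds. Those points are determined by $Y^{k-1}$. Put $w_a^k=(\Sigma_a^k)^{-1}Y^k$. Let $\Omega_0$ be the sure event, and for $k\ge1$ let $\Omega_k$ be the event that
\begin{equation}\label{good}
\ep_k\Gamma^k(a)\le\tfrac12,\qquad|w_a^k-w_{a_k}^k|_a\le1,\qquad f_a^k(Y^k)\le2f^k_{a_k}(Y^k).
\end{equation}
By the last condition, every event $B$ determined by $(a,Y^k)$ satisfies
\begin{equation}\label{transfer}
\bP(B\cap\Omega_k)\le2\,\bP_k(B).
\end{equation}
We show in three steps that $\bP(\Omega_{k-1}\setminus\Omega_k)\le C\eta$.

\emph{Step 1: the new points miss the speed.} Call the points of the first $k-1$ rounds old, and put $\bar a=a_{k-1}$ and $\bar w=w_{\bar a}^{k-1}$. Vectors indexed by the old points are extended by zeros. Let $e_i$ be the numbers given by Lemma \ref{lem:geom}(ii) for $\bar w$ and $\bar a$. Under $\bP_{k-1}$, the mean of $|\bar w|_{\bar a}^2$ is at most $N$, by Lemma \ref{lem:lik}. Moreover, given $(\bar a,Y^{k-1})$, the speed $a$ is uniform on an interval of length $\ep_{k-1}$, while the sets $S_{ij}$ and the numbers $e_i$ are fixed. Apply Markov's inequality, and apply Lemma \ref{lem:weak} once with weights $1$ and once with weights $e_i$. Outside an event of $\bP_{k-1}$-probability at most $C\eta$, we get
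\begin{equation}\label{miss}
|\bar w|_{\bar a}^2\le\frac N\eta,\qquad\Gamma^k(a)\le\frac{CN^2}{\eta\,\ep_{k-1}},\qquad\Big(\sum_{i,j}e_i^2\gamma_{ij}(a)^2\Big)^{1/2}\le\frac{CN^2}{\eta^2\ep_{k-1}}.
\end{equation}
By \eqref{transfer}, the part of $\Omega_{k-1}$ where \eqref{miss} fails has $\bP$-probability at most $C\eta$. From now on, fix $(a,Y^{k-1})$ in $\Omega_{k-1}$ satisfying \eqref{miss}. The first condition in \eqref{good} then holds if $C_1$ is large.

\emph{Step 2: the perturbation is small.} Let $\Sigma_a^k=LL^\top$ with $L$ lower triangular, and put
$$
M=L^{-1}(\Sigma^k_{a_k}-\Sigma_a^k)L^{-\top},\qquad Z=L^{-1}Y^k=Z'+Z'',
$$
where $Z'$ keeps the old coordinates and $Z''$ the new ones. The vector $Z'=L^\top w_a^{k-1}$ is fixed. By Lemma \ref{lem:lik}, the new coordinates of $Z''$ are conditionally independent standard normal variables. Lemma \ref{lem:geom}, \eqref{miss}, and \eqref{good} for $k-1$ give
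\begin{gather*}
\|M\|_{HS}\le\frac{CN^2}{\eta Q},\qquad|Z'|^2\le\frac{CN}\eta,\\
|MZ'|\le|ML^\top\bar w|+\|M\|\,|w_a^{k-1}-\bar w|_a\le\frac{CN^2}{\eta^{3/2}Q}.
\end{gather*}
For large $C_1$ it follows that $\|M\|\le1/2$ and $\|M\|_{HS}^2+|MZ'|^2\le\eta$.

Let $M'$ and $M''$ be the old and the new diagonal blocks of $M$. Since $L$ is triangular, $M'$ is the matrix of Lemma \ref{lem:geom} for the old points alone. So $\|M'\|\le C\ep_k\Gamma^{k-1}(a)\le C/Q$, and for large $C_1$
\begin{equation}\label{old}
|\tr M'-Z'^\top MZ'|\le C(N+|Z'|^2)/Q\le1/4 .
\end{equation}
(For $k=1$ there are no old points, and these terms are absent.)

\emph{Step 3: the new readings.} Put $\Xi=\tr M''-Z''^\top MZ''-2Z''^\top MZ'$. The conditional second moments of $|MZ|$ and $\Xi$ are at most $\eta$ and $4\eta$. Hence $|MZ|\le1/4$ and $|\Xi|\le1/4$ with conditional probability at least $1-C\eta$. In that case
$$
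|w_a^k-w_{a_k}^k|_a=|Z-(I+M)^{-1}Z|\le2|MZ|\le1 .
$$
Also, by Lemma \ref{lem:lik} and \eqref{old},
\begin{align*}
\log\frac{f_a^k(Y^k)}{f_{a_k}^k(Y^k)}&=\tfrac12\log\det(I+M)+\tfrac12Z^\top\big((I+M)^{-1}-I\big)Z\\
&\le\tfrac12\big(\tr M-Z^\top MZ\big)+|MZ|^2\le\tfrac14+\tfrac1{16}<\log2 .
\end{align*}
Thus \eqref{good} holds, and $\bP(\Omega_{k-1}\setminus\Omega_k)\le C\eta$.

Summing over $k$ gives $\bP(\Omega_r^c)\le Cr\eta$. Under $\bP_r$, given $a_r$ and all the readings, $a$ is uniform on an interval of length $\ep_r$. By \eqref{transfer}, every estimator $\hat a$ therefore satisfies
$$
\bP(|\hat a-a|\le\eta\ep_r)\le Cr\eta+4\eta .
$$
For $\eta=c/r$ with a small $c$, the right side is at most $1/2<1-\alpha$. Hence $\ep_a(N,r)\ge\eta\ep_0Q^{-r}\ge(CrN)^{-2r}$.
\end{proof}

\begin{theorem}\label{th:low2}
The lower bounds in Theorem \ref{th:const}(c) and Theorem \ref{th:var} hold.
\end{theorem}

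\begin{proof}
If two laws are at total variation distance less than $1-2\alpha$, no event has probability at least $1-\alpha$ under one of them and at most $\alpha$ under the other. So it is enough to find, for each strategy, two well separated coefficients whose readings have laws that are this close. Let $a_0=(a_-+a_+)/2$, and let $\cG_0$ be the solution operator for $a=a_0$, $b=0$.

\emph{Damping.} For speed $a_0$ and a small constant $b$, the solution operator is $\cG_0U$ with $U=(I+2b\,\partial_t\cG_0)^{-1}$. By the energy inequality, $\partial_t\cG_0$ has norm at most $T$ on $L_2$, so $\|U-I\|\le C|b|$. Apply Lemma \ref{lem:KL} with $b=cN^{-1/2}$ and a small $c$.

\emph{Variable speed.} Take $b=0$. Split $\cX$ into $n=\lceil2N/(1-2\alpha)\rceil$ open intervals of equal length $h$. Under speed $a_0$, at least one of them, $\cX_*=(y_*,y_*+h)$, is visited by the strategy with probability at most $N/n\le(1-2\alpha)/2$. Fix a non-zero $\varphi\in C_0^\infty(0,1)$ with integral zero, and define $a$ by
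$$
\frac1{a(x)}=\frac1{a_0}+c\,h^\beta\varphi\Big(\frac{x-y_*}h\Big).
$$
For small $c$ we have $a\in\mathcal A_\beta$, and $\sup_\cX|a-a_0|$ is of order $N^{-\beta}$. The map $\chi=a_0\tau$ is a diffeomorphism of $[0,\pi]$ that equals the identity outside $\cX_*$. If $u$ is the solution with speed $a$, then $\tilde u(t,y)=u(t,\chi^{-1}(y))$ solves
$$
\tilde u_{tt}=a_0^2\tilde u_{yy}+\theta\,\tilde u_y+\sigma\dot{\tilde W},\qquad\theta=-a_0\,a'\circ\chi^{-1},\qquad\sigma=(a_0/a)^{1/2}\circ\chi^{-1},
$$
with another white noise $\dot{\tilde W}$. Here $|\sigma-1|\le Ch^\beta$ and $\|\theta\|_{L_2(0,\pi)}\le Ch^{\beta-1/2}$. With $f$ extended to an odd $2\pi$-periodic function of $y$, d'Alembert's formula gives
$$
\partial_y\cG_0f(t,y)=\frac1{2a_0^2}\int_0^t\big(f(s,y+a_0(t-s))-f(s,y-a_0(t-s))\big)\,ds .
$$
Consequently $\sup_y\int_0^T|\partial_y\cG_0f|^2dt\le C\|f\|_{L_2}^2$, and $\theta\,\partial_y\cG_0$ has norm at most $Ch^{\beta-1/2}$ on $L_2$. Therefore $\tilde u=\cG_0U\dot{\tilde W}$, where
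$$
U=(I-\theta\,\partial_y\cG_0)^{-1}\sigma,\qquad\|U-I\|\le Ch^{\beta-1/2}.
$$
By Lemma \ref{lem:KL}, the laws of the readings of $\tilde u$ and of $\cG_0\dot W$ are at distance at most $CN^{1-\beta}=o(1)$. In particular, the strategy applied to $\tilde u$ visits $\cX_*$ with probability at most $N/n+o(1)$. If it does not, it produces the same readings from $u$ as from $\tilde u$. So the laws for $a$ and $a_0$ are at distance at most $N/n+o(1)<1-2\alpha$.
\end{proof}

Theorem \ref{th:const} now follows from Theorems \ref{th:rounds}, \ref{th:seq}, \ref{th:damp}, \ref{th:low} and \ref{th:low2}. Theorem \ref{th:var} follows from Theorems \ref{th:varup} and \ref{th:low2}.

\begin{remark}
The gain for the speed is a hyperbolic effect. For the heat equation $u_t=\theta u_{xx}+\dot W$ on $(0,\pi)$, the solution operators satisfy
$$
\cG_\theta=\cG_{\theta_0}\big(I-(\theta-\theta_0)\partial_x^2\cG_{\theta_0}\big)^{-1},
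$$
and a sine expansion shows that $\|\partial_x^2\cG_{\theta_0}\|\le1/\theta_0$. The Green functions at distinct points are linearly independent, each being unbounded only at its own pole. By Lemma \ref{lem:KL}, no strategy estimates the diffusivity with minimax error of smaller order than $N^{-1/2}$.
\end{remark}

\section*{Appendix}
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{A.\arabic{theorem}}

This appendix contains the three auxiliary results used in Section 4. The first is the standard fact that sequential design does not change the form of the likelihood.

\begin{lemma}[Likelihood of a strategy]\label{lem:lik}
Let a strategy be applied to a continuous centered Gaussian field whose covariance matrices at distinct points are non-singular. Let $\Sigma(y)=L(y)L(y)^\top$, with $L(y)$ lower triangular with positive diagonal, be the covariance matrix at the points selected when the readings are $y$. Then the vector $Y$ of readings has density
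$$
(2\pi)^{-N/2}\det\Sigma(y)^{-1/2}\exp\big(-\tfrac12y^\top\Sigma(y)^{-1}y\big).
$$
Each component of $Z=L(Y)^{-1}Y$ is standard normal and independent of the preceding readings.
\end{lemma}

\begin{proof}
Given $Y_1,\dots,Y_i$, the next point is non-random. By induction, the conditional law of the field is therefore given by the usual Gaussian formulas, with the selected points treated as fixed. The product of the successive conditional densities is the stated density, and the components of $Z$ are the normalized prediction errors.
\end{proof}

\begin{lemma}[Bounded perturbations]\label{lem:KL}
Let $\cG\dot W$ be a field as in Lemma \ref{lem:lik}, where $\cG$ maps $L_2$ boundedly into $C^{1/2}$. Let $U$ be an operator on $L_2$ with $\|U-I\|\le\rho\le1/8$. For every strategy with $N$ readings, the laws of the readings of $\cG\dot W$ and $\cG U\dot W$ are at total variation distance at most $3\rho\sqrt N$.
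\end{lemma}

\begin{proof}
Introduce a third field, $\cG(2I-UU^*)^{1/2}\dot W$. At any $N$ distinct points, the three covariance matrices are $LL^\top$ and $L(I\pm M)L^\top$, with $\|M\|\le\|UU^*-I\|\le3\rho$. Let $f_0,f_+,f_-$ be the densities of the readings. By Lemma \ref{lem:lik},
$$
\log\frac{f_0}{f_+}+\log\frac{f_0}{f_-}=\tfrac12\log\det(I-M^2)+Z^\top M^2(I-M^2)^{-1}Z\le12\rho^2|Z|^2 .
$$
Under $f_0$, both terms on the left have non-negative mean, and $\bE|Z|^2=N$. So the Kullback--Leibler divergence of $f_0$ from $f_+$ is at most $12\rho^2N$, and Pinsker's inequality finishes the proof.
\end{proof}

\begin{lemma}[Weak-type bound]\label{lem:weak}
Let $S_{ij}\subset\bR$ be finitely many sets with at most $C$ elements each, let $\gamma_{ij}$ be defined from them as in Section 4, and let $e_{ij}\ge0$. If $a$ is uniform on an interval of length $\ep\le1$ and $\eta\in(0,1)$, then, with probability at least $1-4\eta$,
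$$
\Big(\sum_{i,j}e_{ij}^2\gamma_{ij}(a)^2\Big)^{1/2}\le\frac C{\eta\ep}\sum_{i,j}e_{ij}.
$$
\end{lemma}

\begin{proof}
List the elements $s$ of all the sets with multiplicity, give each the weight $e_s=e_{ij}$ of its set, and discard zero weights. Put $E=\sum_se_s\le C\sum_{i,j}e_{ij}$. The intervals $|a-s|<\eta\ep e_s/E$ have total probability at most $2\eta$. The integral of $\sum_se_s^2|a-s|^{-2}$ over their complement is at most $2E^2/(\eta\ep)$. By Markov's inequality, this sum is at most $E^2/(\eta\ep)^2$ outside a further event of probability at most $2\eta$. It remains to use $\gamma_{ij}^2\le1+\sum_{s\in S_{ij}}|a-s|^{-2}$.
\end{proof}

\end{document}
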